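\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}

\title{A separation between deep networks, shallow networks and Hermite regression for Brownian barrier options}
\author{Claude}
\date{Autonomous unpublished manuscript}

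\begin{document}
\maketitle

\begin{abstract}
Neural networks have been proposed for path-dependent partial differential equations (PPDEs) because a regression basis is hard to choose when the payoff involves a running extremum. We measure the gain for a knock-out payoff on a one-dimensional Brownian path, approximated in $L^2$ with error $\eps$. With two or more hidden ReLU layers the optimal width is of order $\eps^{-4}$. With one hidden layer a width polynomial in $1/\eps$ is still sufficient, but at least $\eps^{-16/3}$ neurons are needed for small $\eps$, without any restriction on the weights. Regression on products of Hermite polynomials needs $\exp(\Theta(\log^2(1/\eps)))$ terms, even when the orthonormal coordinates and the terms are chosen optimally.
\end{abstract}

\section{Introduction}
Knock-out options are priced by PPDEs such as
\begin{equation}\label{ppde}
\begin{cases}
\displaystyle \partial_t u(t,\omega)+\frac12\partial_{\omega\omega}u(t,\omega)=0,
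\medskip\\
u(1,\omega)=\varphi(\omega_1)\one_{\{\min_{0\le s\le1}\omega_s>0\}},
\end{cases}
\end{equation}
whose solution is understood as the conditional expectation of the terminal condition under the Wiener measure. The path $\omega$ starts at $x_0>0$ and represents the distance to the barrier. The function $\varphi:\R\to[0,\infty)$ is bounded, Lipschitz, and not identically zero on $(0,\infty)$.

\medskip

\citet{NP} implement the probabilistic scheme of \citet{FTW} and \citet{RT} by feeding the discretized path to a network with $l\ge1$ hidden layers. They motivate this by terminal conditions depending on a running extremum, and they test it on a barrier option with $l=2$. Their Proposition~4.2 bounds the mean square error by the training errors. Their convergence result, Theorem~4.4, concerns Lipschitz data and gives no estimate of the widths. This leaves open how small the error can be at a given width, whether the second layer is useful, and whether networks do better than regression.

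\medskip

Upper bounds for deep networks which cover discretely monitored barriers are given in \citet{GS} and \citet{Gonon}, with a finite-dimensional state as input. On path space, \citet{CST} prove universal approximation, and \citet{Lanthaler} shows that worst-case Lipschitz functionals need exponentially many bits. The error caused by monitoring a Brownian extremum at fixed dates is classical, see \citet{Ritter}, \citet{AGP} and \citet{BGK}, but a hidden layer can use linear functionals other than point values.

\medskip

Separations between one and two hidden layers are known for sequences of functions in growing dimension, see \citet{ES}, \citet{Daniely}, \citet{VJOB} and, for radial functions of Gaussian inputs, \citet{BGO}. The closest result is that of \citet{SRV} on the maximum of independent uniform variables. We know of no such result for the extremum of a Brownian path.

\medskip

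Here we answer the three questions for the terminal condition of \eqref{ppde}. Let $m_l(\eps)$ be the least width of a ReLU network with $l$ hidden layers, on any time grid, whose $L^2$ error is at most $\eps$. Let $m_H(\eps)$ be the least number of Hermite products achieving this error, over all orthonormal systems of Gaussian coordinates. For small $\eps$ we prove
\[
\begin{array}{rcccll}
c\eps^{-4}&\le&m_l(\eps)&\le&C\eps^{-4},\quad l\ge2,&\quad\text{(Theorem~\ref{deep})},\smallskip\\
\eps^{-16/3}&\le&m_1(\eps)&\le&\eps^{-C},&\quad\text{(Theorems~\ref{lower} and \ref{upper})},\smallskip\\
e^{c\log^2(1/\eps)}&\le&m_H(\eps)&\le&e^{C\log^2(1/\eps)},&\quad\text{(Theorem~\ref{hermite})}.
\end{array}
\]
Thus two hidden layers give the optimal order of width, one layer is worse by a power of $\eps$, and Hermite regression is worse than any power. The lower bounds on $m_l$ hold for arbitrary weights and for all activation functions of at most exponential growth. We do not determine the exact exponent for one hidden layer. Our inputs are Brownian, whereas the barrier experiment of \citet{NP} uses geometric Brownian prices.

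\medskip

The lower bound on $m_1$ is a rank argument, related to the flattening of symmetric tensors and to the discrepancy method of \citet{HMPST}. Its exponent comes from the probability that four correlated random walks reach their minimum at the same time. The upper bound starts from an adaptive dyadic search, similar to the one by which \citet{GVM} find the Brownian maximum in $O(\log^2(1/\eps))$ evaluations. Expanding a decision tree of that depth as in \citet{KM} would give a superpolynomial number of terms. We truncate instead an inclusion-exclusion formula over rare events, and conclude by Maurey's sampling argument as in \citet{Barron}. The lower bound on $m_H$ uses a variant of a theorem of \citet{Kashin}.

\medskip

Section~\ref{s2} contains the notation and basic estimates. Deep and shallow networks are treated in Sections~\ref{s3} and \ref{s4}, and regression in Section~\ref{s5}. Section~\ref{s6} returns to the algorithm of \citet{NP}.

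\section{Barrier payoffs on the Wiener space}\label{s2}
Let $(B_t)_{t\in[0,1]}$ be a standard Brownian motion, and set
\[
X_t:=x_0+B_t,\qquad M:=\min_{0\le t\le1}X_t,\qquad G:=\varphi(X_1)\one_{\{M>0\}}.
\]
We write $\|\cdot\|$ for $L^2$ norms, and $B(w):=\int_0^1w\,dB$ for $w\in L^2[0,1]$. Unless stated otherwise, the positive constants $c,C$ depend only on $x_0$ and $\varphi$, and may change from line to line. For an interval $I$, the Haar function $h_I$ equals $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on its right half, and $0$ elsewhere. We let $\xi_I:=B(h_I)$.

\medskip

A network of width $m$ has $l$ fully connected hidden layers of $m$ neurons with activation function $\rho$, an affine output layer, and input $(X_{j/N})_{0\le j\le N}$ for some $N$. It is therefore a function of $m$ variables $B(w_1),\dots,B(w_m)$. If $l=1$ and $\rho$ is Borel of at most exponential growth, it belongs to
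\[
\mathcal{R}_m:=\Big\{\sum_{k=1}^m\rho_k(B(w_k))\ :\ w_k\in L^2[0,1],\ \rho_k\text{ Borel},\ \|\rho_k(B(w_k))\|<\infty\Big\}.
\]
Let $H_q$ be the normalized Hermite polynomials and $\Pi_q$ the projection on the Wiener chaos of order $q$. We write $\Pi_{\ge q}$, $\Pi_{<q}$, etc.\ for the corresponding sums. For a standard normal variable $Z$,
\begin{equation}\label{coh}
e^{iaZ}=e^{-a^2/2}\sum_{q\ge0}\frac{(ia)^q}{\sqrt{q!}}H_q(Z),\qquad a\in\R,
\end{equation}
and the squared moduli of the coefficients form the Poisson distribution with mean $a^2$.

\medskip

Given $n\ge1$, let $\delta:=n^{-1/2}$, $t_j:=j/n$, $\cG:=\sigma(X_{t_j}:j\le n)$ and
\[
G_n:=\varphi(X_1)\one_{\{\min_jX_{t_j}>0\}}.
\]
The variables $\xi_j:=\xi_{[t_j,t_{j+1}]}$, $0\le j<n$, are independent, standard normal, and independent of $\cG$. When $n$ is a multiple of $4$, let $J$ be the index minimizing $X_{t_j}$ over $n/4\le j\le n$, and let $\cJ:=\{n/2,\dots,3n/4\}$. On $\{J\in\cJ\}$ we set
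\begin{equation}\label{Y}
Y:=X_{t_J+1/(2n)}=\frac{X_{t_J}+X_{t_{J+1}}}2+\frac\delta2\xi_J.
\end{equation}
Both $J$ and $Y-X_{1/4}$ are measurable with respect to $\cH:=\sigma(X_t-X_{1/4}:t\ge1/4)$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{basic}
\begin{enumerate}[i)]
\item For $n\ge1$ and $q\ge2$ we have $\|G-G_n\|^2\le C\delta$ and $\|\Pi_{\ge q}G\|^2\le Cq^{-1/2}\log q$.
\item There is a constant $K$ such that, for all large multiples $n$ of $4$, the event
\[
A:=\{J\in\cJ,\ K\delta<X_{t_J}\le2K\delta,\ X_{t_{J+1}}-X_{t_J}\le K\delta\}
\]
satisfies $\P(A,\,J=j)\le C\delta/n$ for all $j$, and $\E[G\one_A\one_{\{Y\le3K\delta\}}]\ge c\delta$.
\item The function $\Gamma(\zeta):=\E[G\one_{\{J\in\cJ\}}e^{i\zeta Y}]$ is analytic in the upper half-plane and continuous on its closure, where $|\zeta\Gamma(\zeta)|\le C_0$ with $C_0$ independent of $n$.
\end{enumerate}
\end{lemma}

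\section{Deep network approximation}\label{s3}
The first hidden layer alone limits the accuracy, and two layers reach this limit.

\begin{theorem}\label{deep}
For any $m\ge1$, any $w_1,\dots,w_m\in L^2[0,1]$ and any Borel function $f$ of $(B(w_1),\dots,B(w_m))$ we have
\[
\|G-f\|\ge cm^{-1/4}.
\]
Conversely, for every $l\ge2$ there is a ReLU network $f$ with $l$ hidden layers and width $m$ such that $\|G-f\|\le Cm^{-1/4}$.
\end{theorem}

\begin{proof}
We may assume that $f\in L^2$. Let $\xi:=(\xi_j)_{0\le j<n}$, let $(\mathbf e_j)$ be the canonical basis of $\R^n$, and let $P$ be the orthogonal projection of $\R^n$ on the span of the $m$ vectors $\E[B(w_k)\xi]$. The Gaussian vector $\xi-P\xi$ is uncorrelated with the $B(w_k)$ and with the grid values, hence it is independent of $(f,A,J)$. Therefore
\[
\Psi:=\one_A\,\mathbf e_J\cdot(\xi-P\xi)
\]
satisfies $\E[f\Psi]=0$ and $\|\Psi\|^2\le\P(A)\le C\delta$.

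Given $\cG$, the path consists of independent Brownian bridges. Consider a bridge from $x>0$ to $y>0$ on $[0,1]$, and let $\beta(x,y)$ be the mean of its first Haar coefficient given that it stays positive. This conditioning multiplies the Gaussian density of the midpoint $z$ by a multiple of $(1-e^{-4xz})(1-e^{-4yz})\one_{\{z>0\}}$, which is nondecreasing and nonconstant. Hence $\beta$ is continuous and positive, so it is bounded below on $[K,3K]^2$. By scaling and Lemma~\ref{basic}-ii),
\[
\E[G\one_A\xi_J]=\E\big[G\one_A\,\beta(X_{t_J}/\delta,X_{t_{J+1}}/\delta)\big]\ge c\delta.
\]
In the remaining part of $\E[G\Psi]$ we may subtract the $\cG$-measurable variable $G_n$ from $G$. Since $\sum_j|P\mathbf e_j|^2\le m$, this gives
\[
\big|\E[G\one_A\,P\mathbf e_J\cdot\xi]\big|\le\|G-G_n\|\Big(\sum_j\P(A,\,J=j)|P\mathbf e_j|^2\Big)^{1/2}\le C\delta\sqrt{m/n}.
\]
Taking for $n$ a large fixed multiple of $4m$, we get $\E[(G-f)\Psi]\ge c\delta$, hence $\|G-f\|\ge c\sqrt\delta$.

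Conversely, let $\widetilde\varphi\ge0$ be the piecewise linear interpolation of $\varphi$ on $[-\sqrt n,\sqrt n]$ with mesh $\delta$, extended by constants. Then $\|\widetilde\varphi(X_1)-\varphi(X_1)\|\le C\delta$, and
\[
\Big(\widetilde\varphi(X_1)-R\sum_{j=1}^n(-X_{t_j})^+\Big)^+
\]
is a network with two hidden layers and width $3n+1$. As $R\to\infty$ it converges in $L^2$ to $\widetilde\varphi(X_1)\one_{\{\min_jX_{t_j}>0\}}$, and Lemma~\ref{basic}-i) applies. Any further layers can copy this nonnegative output.
\end{proof}

\section{Shallow network approximation}\label{s4}
\subsection{Lower bound}
Consider the cone $\mathcal C:=\{z\in\R^3:z_3>\max(|z_1|,|z_2|)\}$ over a face of the cube. Define $p>0$ by requiring that $p(p+1)$ be the first Dirichlet eigenvalue of the spherical Laplacian on the intersection of $\mathcal C$ with the unit sphere. By \citet{DeBlassie}, see also \citet{BS}, the exit time $\tau$ from $\mathcal C$ of a Brownian motion started at $(0,0,1)$ satisfies
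\begin{equation}\label{exit}
\P(\tau>t)\le Ct^{-p/2},\qquad t>0.
\end{equation}
Let $x^1,x^2,y^1,y^2$ be independent standard Brownian motions. A superscript $ab$ means that a functional of $B$ is evaluated at $B=(x^a+y^b)/\sqrt2$. Below, $o(1)$ refers to $n\to\infty$ along multiples of $4$.

\begin{lemma}\label{cone}
We have $p>7/3$ and $\P(J^{11}=J^{12}=J^{21}=J^{22}\in\cJ)\le n^{1-p+o(1)}$.
\end{lemma}

\begin{proof}
The cone covers one sixth of the sphere. By the spherical Faber--Krahn inequality, see \citet{FH}, $p(p+1)$ is at least the first eigenvalue of the cap of the same area. In the variable $s=(1-z_3)/2$ this cap is $\{s<1/6\}$, and the Laplacian of $U(s)$ is $(s(1-s)U')'$. The function $U(s):=(1-6s)(10-18s+5s^2)$ is positive on the cap, vanishes on its boundary, and satisfies
\[
(s(1-s)U')'+7.8\,U=-0.4s-66.6s^2+126s^3\le0,\qquad 0\le s\le1/6.
\]
Integrating against the first eigenfunction of the cap yields $p(p+1)\ge7.8>70/9$, so $p>7/3$.

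Next, the process
\[
z:=\tfrac12\big(x^1-x^2+y^1-y^2,\ x^1-x^2-y^1+y^2,\ x^1+x^2+y^1+y^2\big)
\]
is a Brownian motion in $\R^3$, and the four sums $x^a+y^b$ are $z_3\pm z_1$ and $z_3\pm z_2$. If the four indices equal $j\in\cJ$, then the independent Brownian motions $(z_{t_j\pm t}-z_{t_j})_{0\le t\le1/4}$ lie in $\overline{\mathcal C}$ at all grid times. Except with probability $Cne^{-c\log^2n}$, each of them moves by less than $\delta\log n$ within every step, and its translate by $(0,0,2\delta\log n)$ then stays in $\mathcal C$. By \eqref{exit} and scaling, the probability for a given $j$ is at most $C(\delta\log n)^{2p}$. It remains to sum over $j$.
\end{proof}

We now construct a test function which is correlated with $G$ and almost orthogonal to all short sums of ridge polynomials.

\begin{prop}\label{test}
For every large multiple $n$ of $4$ there is a complex random variable $\Psi$ such that
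\begin{enumerate}[i)]
\item $\E[G\Psi]\ge n^{-1/2-o(1)}$, $\|\Psi\|\le Cn^{-1/4}$ and $\|\Pi_{<n}\Psi\|\le e^{-n}$;
\item if $Q$ is the orthogonal projection on the space of sums $\sum_{k=1}^mP_k(B(w_k))$, where the $P_k$ are complex polynomials of degree at most $q$, then
\[
\|Q\Psi\|^4\le mq\,n^{-1-p+o(1)},
\]
uniformly in $m,q\ge1$ and $w_1,\dots,w_m$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Lambda:=(\log n)^{2/3}$, $\lambda:=\Lambda/\delta$, and
\[
\Psi:=\one_{\{J\in\cJ\}}\int_1^2e^{is\lambda Y}\theta(s)\,ds,
\]
where the measurable function $\theta$ satisfies $|\theta|=1$ and $\theta(s)\Gamma(s\lambda)=|\Gamma(s\lambda)|$. We can write
\begin{equation}\label{tensor}
\Psi=\int_1^2e^{is\lambda B_{1/4}}\,\Psi'_s\,ds,\qquad\text{with $\Psi'_s$ $\cH$-measurable and }|\Psi'_s|\le1.
\end{equation}

i) By Lemma~\ref{basic}, the function $\Phi(\zeta):=\zeta\Gamma(\zeta/\delta)/(C_0\delta)$ satisfies $|\Phi|\le1$ on the upper half-plane and $|\Phi(i)|\ge c$. The Poisson--Jensen inequality for bounded analytic functions gives
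\[
\int_\R\frac{\log|\Phi(t)|}{1+t^2}\,dt\ge\pi\log|\Phi(i)|\ge-C.
\]
As the integrand is nonpositive, $\int_\Lambda^{2\Lambda}\log|\Phi(t)|\,dt\ge-C\Lambda^2$. By Jensen's inequality,
\[
\E[G\Psi]=\int_1^2|\Gamma(s\lambda)|\,ds\ge\frac{C_0}{2\lambda}e^{-C\Lambda}=n^{-1/2-o(1)}.
\]
Given $\cH$, the variable $Y$ has a bounded density, so $\|\Psi\|^2\le C/\lambda$ by the Plancherel identity. Chaos orders add up in the product in \eqref{tensor}. By \eqref{coh}, $\|\Pi_{<n}\Psi\|^2$ is thus at most the probability that a Poisson variable with mean $\lambda^2/4=n\Lambda^2/4$ is less than $n$. This is below $e^{-2n}$ for large $n$.

ii) For a square-integrable functional $f$ of $B$, let $\sT_f$ be the integral operator on the Wiener space with kernel $f((x+y)/\sqrt2)$. The map $f\mapsto\sT_f$ is an isometry into the Hilbert--Schmidt operators. If $f$ is in the range of $Q$, then so is $x\mapsto f((x+y)/\sqrt2)$ for almost every $y$, hence $\sT_f=Q\sT_f$. Writing $\sT:=\sT_\Psi$ and $\sS:=\sT\sT^*$, we obtain $\|Q\Psi\|^2=\langle\sT_{Q\Psi},Q\sT\rangle_{HS}$, and therefore
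\[
\|Q\Psi\|^2\le\|Q\sT\|_{HS}^2=\tr(Q\sS).
\]
The range of $Q$ is spanned by at most $m(q+1)$ variables, each belonging to a single chaos. Hence $Q$ commutes with the unitary operators $U_\alpha:=\sum_ke^{ik\alpha}\Pi_k$, and in the trace we may replace $\sS$ by the average of $U_\alpha\sS U_\alpha^*$ over $\alpha\in[-\pi,\pi]$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{rank}
\|Q\Psi\|^4\le\frac{m(q+1)}{2\pi}\int_{-\pi}^\pi\tr(\sS U_\alpha\sS U_\alpha^*)\,d\alpha.
\end{equation}
The integrand is at most $\tr\sS^2$. It also equals $\|\sT^*U_\alpha\sT\|_{HS}^2$, and the kernel of $\sT^*U_\alpha\sT$ is $\langle U_\alpha\Psi_y,\Psi_{y'}\rangle$, where $\Psi_y(x):=\Psi((x+y)/\sqrt2)$. By \eqref{coh},
\[
|\langle U_\alpha e^{iaZ},e^{ibZ}\rangle|=\exp\big(-(a-b)^2/2-ab(1-\cos\alpha)\big).
\]
Since $U_\alpha$ acts separately on the two factors in \eqref{tensor}, this kernel is bounded by $\exp(-\lambda^2(1-\cos\alpha)/8)$. Splitting the integral in \eqref{rank} at $|\alpha|=\lambda^{-1}\log n$, we find
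\begin{equation}\label{rank2}
\|Q\Psi\|^4\le2mq\big(\lambda^{-1}(\log n)\tr\sS^2+e^{-c\log^2n}\big).
\end{equation}

It remains to bound $\tr\sS^2=\E\big[\Psi^{11}\overline{\Psi^{12}}\,\overline{\Psi^{21}}\Psi^{22}\big]$. By \eqref{tensor}, this is an integral over $(s_{ab})\in[1,2]^4$ of a product of two expectations. The first one involves the values at time $1/4$ and equals
\[
\exp\Big(-\frac{\lambda^2}{16}\big((s_{11}-s_{12})^2+(s_{21}-s_{22})^2+(s_{11}-s_{21})^2+(s_{12}-s_{22})^2\big)\Big),
\]
whose integral is at most $C\lambda^{-3}$. In the second one we condition on the grid values of $x^1,x^2,y^1,y^2$. If the indices $J^{ab}\in\cJ$ are not all equal, then two of them which share a Brownian motion differ, say $J^{11}\ne J^{12}$. By \eqref{Y}, the Haar coefficient of $x^1$ with index $J^{11}$ then appears only in $Y^{11}$. Integrating it out produces a factor at most $e^{-\Lambda^2/16}$, which is smaller than any power of $1/n$. Lemma~\ref{cone} now gives $\tr\sS^2\le\lambda^{-3}n^{1-p+o(1)}$, and we conclude from \eqref{rank2} and $\lambda\ge\sqrt n$.
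\end{proof}

\begin{theorem}\label{lower}
For every $\kappa\in(0,4(p-1))$ there is $c_\kappa>0$ such that
\[
\|G-f\|\ge c_\kappa m^{-1/\kappa},\qquad f\in\mathcal R_m,\quad m\ge1.
\]
In particular, $m_1(\eps)\ge\eps^{-16/3}$ for all small $\eps$.
\end{theorem}

\begin{proof}
Let $w_1,\dots,w_m$ be the directions of $f$, and let $P$ be the orthogonal projection on the closed span of the spaces $L^2(\sigma(B(w_k)))$. Then $\|G-f\|\ge\|G-PG\|$, and $P$ commutes with every $\Pi_k$. Fix a small $\eta>0$, let $n$ be the least multiple of $4$ such that $m\le n^{p-1-2\eta}$, and let $q:=\lceil n^{1+\eta}\rceil$. With $Q=P\Pi_{\le q}$ we have
\[
\E[G\Psi]=\langle\Psi,G-PG\rangle+\langle\Pi_{<n}\Psi,PG\rangle+\langle Q\Psi,\Pi_{\ge n}G\rangle+\langle P\Psi,\Pi_{>q}G\rangle.
\]
By Proposition~\ref{test} and Lemma~\ref{basic}-i), the second term is $O(e^{-n})$, the last two are at most $n^{-1/2-\eta/4+o(1)}$ in modulus, and the left-hand side is at least $n^{-1/2-o(1)}$. As $\|\Psi\|\le Cn^{-1/4}$, it follows that $\|G-PG\|\ge n^{-1/4-o(1)}$. Choosing $\eta$ with $\kappa<4(p-1-2\eta)$ proves the bound for large $m$, hence for all $m$ because the sets $\mathcal R_m$ increase. Finally, $4(p-1)>16/3$ by Lemma~\ref{cone}.
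\end{proof}

\subsection{Upper bound}
The following expansion will be used for networks and for regression. The Haar basis consists of the constant function $1$ and of the $h_I$ for dyadic $I\subset[0,1]$.

\begin{prop}\label{cosine}
For every $\eps\in(0,1/2)$ there is a sum
\[
G^\eps=\sum_{k=1}^Rc_k\cos(B(w_k)+\beta_k)
\]
such that $\|G-G^\eps\|\le\eps$, where $R$, $\sum_k|c_k|$ and $\max_k\|w_k\|$ are at most $\eps^{-C}$, and each $w_k$ is a combination of at most $C\log(1/\eps)$ elements of the Haar basis.
\end{prop}

\begin{proof}
\emph{Step 1: rough intervals.} For a dyadic interval $I$, let $\cD_k(I)$ be the set of its $2^k$ dyadic subintervals of length $2^{-k}|I|$. Given $L\ge1$ and a finite set $\cA$ of dyadic intervals, let
\[
W(\cA):=\sum_{I\in\cA}\sum_{k\ge0}\sum_{I'\in\cD_k(I)}(k+1)\one_{\{|\xi_{I'}|>L2^{k/4}\}}.
\]
We call $I$ \emph{rough} if $W(\{I\})>0$. A given $I'$ occurs at most once for each $k$. Its total contribution is therefore at most $\ell(\xi_{I'})$, where
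\[
\ell(x):=\sum_{k\ge0}(k+1)\one_{\{|x|>2^{k/4}\}}\le C\log^2(2+|x|).
\]
By independence of the $\xi_{I'}$ and dominated convergence, for $L$ large enough we have
\begin{equation}\label{W}
\E\big[e^{16W(\cA)}\big]\le\exp\Big(|\cA|\sum_{k\ge0}2^k\,\E\big[e^{16\ell(Z)};\,|Z|>L2^{k/4}\big]\Big)\le e^{|\cA|}.
\end{equation}

\emph{Step 2: a random tree.} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For a dyadic interval $I=[s,s']$, let $\Delta_I:=X_{s'}-X_s$ and
\[
a_I:=\Big(1-\chi\Big(\frac{X_s}{10L|I|^{1/2}}\Big)\Big)\,\chi\Big(\frac{\Delta_I}{L|I|^{1/2}}\Big)\prod_{k\ge0}\prod_{I'\in\cD_k(I)}\chi\Big(\frac{\xi_{I'}}{L2^{k/4}}\Big).
\]
We call $I$ \emph{steep} if $|\Delta_I|>L|I|^{1/2}$. If all factors of $a_I$ after the first are nonzero, the L\'evy--Ciesielski expansion gives
\[
\sup_{t\in I}|X_t-X_s|\le|\Delta_I|+\frac{|I|^{1/2}}2\sum_{k\ge0}2^{-k/2}\max_{I'\in\cD_k(I)}|\xi_{I'}|\le9L|I|^{1/2}.
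\]
This has two consequences:
\begin{enumerate}[a)]
\item if $a_I>0$, then $X$ has no zero in $I$;
\item if $a_I<1$ and $I$ is neither rough nor steep, then $|X|\le29L|I|^{1/2}$ on $I$.
\end{enumerate}
A \emph{tree} is a possibly empty set of dyadic intervals which contains the ancestors of its elements. There are at most $4^n$ trees with $n$ elements. For a finite tree $\cT$, the set $\partial\cT$ of maximal dyadic intervals not in $\cT$ has $|\cT|+1$ elements and covers $[0,1]$. Given $X$, mark the dyadic intervals independently with probabilities $1-a_I$, and let $\cT^*$ be the largest tree of marked intervals. Set
\begin{equation}\label{Sigma}
\Sigma_n:=\P(|\cT^*|\le n\mid X)=\sum_{|\cT|\le n}\ \prod_{I\in\cT}(1-a_I)\prod_{I\in\partial\cT}a_I.
\end{equation}
By a) we have $0\le\Sigma_n\le\one_{\{M>0\}}$. We claim that
\begin{equation}\label{tail}
\|\one_{\{M>0\}}-\Sigma_n\|^2\le\P(M>0,\ |\cT^*|>n)\le Ce^{-cn}.
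\end{equation}

\emph{Step 3: proof of \eqref{tail}.} Fix a tree $\cT$ with $n$ elements. By \eqref{W}, it has $n/4$ or more rough elements with probability at most $e^{-3n}$. Next, the function $f:=B_1+\sum_{I\in\cT}\xi_Ih_I$ satisfies $\int_If=\Delta_I$ for $I\in\cT$. If such an $I$ is steep and $|I|=2^{-j}$, then $\int_I|f|\one_{\{|f|>L2^{j/2}/2\}}\ge L2^{-j/2}/2$. The number of steep elements is thus at most
\[
\frac2L\int_0^1|f|\sum_{j\ge0}2^{j/2}\one_{\{2^{j/2}<2|f|/L\}}\,dt\le\frac{14}{L^2}\int_0^1f^2\,dt.
\]
The last integral is chi-square with $n+1$ degrees of freedom. We now fix $L$ so large that, for all $n$, this bound exceeds $n/4$ with probability at most $e^{-3n}$.

Outside an event of probability $2\cdot4^ne^{-3n}\le2e^{-n}$, every tree with $n$ elements therefore has at least $n/2$ elements which are neither rough nor steep. If in addition $M>0$ and $|\cT^*|>n$, we apply b) to a subtree of $\cT^*$ with $n$ elements and get
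\[
\frac n2\le\sum_{j\ge0}2^j\int_0^1\one_{\{X_t\le29L2^{-j/2}\}}\,dt\le2(29L)^2V_1,\qquad V_t:=\int_0^t\frac{ds}{X_s^2}.
\]
By It\^o's formula, $X_t^{1/2}e^{V_t/8}$ is a positive local martingale before the first zero of $X$. Fatou's lemma and the Cauchy--Schwarz inequality give
\[
\E\big[e^{V_1/16};\,M>0\big]\le x_0^{1/4}\,\E\big[|X_1|^{-1/2}\big]^{1/2}\le Cx_0^{1/4},
\]
and \eqref{tail} follows from Markov's inequality.

\emph{Step 4: inclusion-exclusion.} Expanding the factors $1-a_I$ in \eqref{Sigma} writes $\Sigma_n$ as a sum of at most $8^{n+1}$ terms $\pm\prod_{I\in\cA}a_I$, with $\cA\subset\cT\cup\partial\cT$ and $|\cA|\le2n+1$. In one such term, index by $\tau=(I,I')$ the pairs with $I\in\cA$ and $I'\in\cD_k(I)$, give $\tau$ the weight $k+1$, and let $r_\tau:=1-\chi(\xi_{I'}/(L2^{k/4}))$. At most $W(\cA)$ of the $r_\tau$ are nonzero. In the expansion
\[
\prod_\tau(1-r_\tau)=\sum_S(-1)^{|S|}\prod_{\tau\in S}r_\tau
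\]
we keep the sets $S$ of total weight at most $n$. The error is zero when $W(\cA)\le n$, and it never exceeds $2^{W(\cA)}$. By \eqref{W}, its squared norm is at most $e^{-14n}e^{2n+1}$. The resulting change in $\Sigma_n$ has norm at most $8^{n+1}e^{1/2-6n}\le Ce^{-n}$. The number of sets kept is at most
\[
4^n\prod_\tau\big(1+4^{-\mathrm{weight}(\tau)}\big)\le4^n\exp\Big(|\cA|\sum_{k\ge0}2^k4^{-k-1}\Big)\le C^n.
\]

We have approximated $\one_{\{M>0\}}$ within $Ce^{-cn}$ by a signed sum of at most $C^n$ products. Each product has at most $5n+2$ factors of the form $\chi(b+B(w))$ or $1-\chi(b+B(w))$, with $\|w\|\le2^{n/2}$. The values of $X$ at the endpoints of $I$ depend only on $B_1$ and on the coefficients of the strict ancestors of $I$. Hence each product involves only $B_1$, the $\xi_I$ for $I\in\cT$, and at most $n$ other Haar coefficients.

\emph{Step 5: sampling.} By mollification at scale $e^{-n}$ and a cutoff at distance $e^n$ from $x_0$, choose $\varphi_n$ such that $|\varphi_n|\le\sup|\varphi|$, $\|\varphi_n(X_1)-\varphi(X_1)\|\le Ce^{-n}$ and $\int(1+|t|)|\widehat\varphi_n(t)|\,dt\le C^n$. Multiply the above sum by $\varphi_n(X_1)$ and apply Fourier inversion to $\varphi_n$ and to every $\chi$. This gives a complex measure $\nu$, carried by combinations of at most $2n+1$ elements of the Haar basis, such that
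\[
\Big\|G-\int e^{iB(w)}\nu(dw)\Big\|\le Ce^{-cn},\qquad\int(1+\|w\|)\,|\nu|(dw)\le C_1^n,
\]
for some constant $C_1\ge1$. Restricting $\nu$ to $\{\|w\|\le(eC_1)^n\}$ costs at most $e^{-n}$. The real part of the restricted integral is the mean of $|\nu|_{TV}\cos(B(w)+\beta(w))$ when $w$ has distribution $|\nu|/|\nu|_{TV}$, where $\beta$ is the phase of $\nu$. An average over $R=\lceil(eC_1)^{2n}\rceil$ independent samples of $w$ has expected squared error at most $e^{-2n}$, so some choice of samples achieves this. We conclude by taking $n=\lceil C\log(1/\eps)\rceil$.
\end{proof}

\begin{theorem}\label{upper}
For every $\eps\in(0,1/2)$ there is a ReLU network $f$ with one hidden layer and width at most $\eps^{-C}$ such that $\|G-f\|\le\eps$.
\end{theorem}

\begin{proof}
Each $w_k$ in Proposition~\ref{cosine} is a dyadic step function, so the $B(w_k)$ are affine functions of the values of $X$ on a common grid. Let $\eta:=\eps/(1+\sum_k|c_k|)$. Replace $y\mapsto\cos(y+\beta_k)$ by its piecewise linear interpolation with mesh at most $\eta$ on $\{|y|\le\|w_k\|/\eta\}$, extended by constants. This takes at most $2\|w_k\|/\eta^2+2$ neurons, and the $L^2$ error is at most $3\eta$ by Chebyshev's inequality. The total error is at most $4\eps$, and we replace $\eps$ by $\eps/4$.
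\end{proof}

\section{Hermite regression}\label{s5}
Every orthonormal basis $(e_j)_{j\ge1}$ of $L^2[0,1]$ yields the orthonormal basis
\[
H_\alpha:=\prod_{j\ge1}H_{\alpha_j}(B(e_j))
\]
of square-integrable functionals of $B$, indexed by finitely supported sequences $\alpha$ of nonnegative integers. The number $m_H(\eps)$ is the least $m$ such that, for some $(e_j)$, a linear combination of $m$ of the $H_\alpha$ is within $\eps$ of $G$. Normalized increments and Karhunen--Lo\`eve or Brownian bridge coordinates are special cases.

\citet{Kashin} proved that, in any orthonormal system, the worst-case error of $n$-term approximation of the functions $\one_{[0,t]}$ decays at most exponentially. We need the following variant, of which we give a direct proof.

\begin{lemma}\label{kashin}
Let $(e_j)$ be an orthonormal basis of $L^2[0,1]$ and $E_j(t):=\int_0^te_j(s)\,ds$. For every $\lambda\ge1$ there is $t\in[1/4,3/4]$ such that
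\[
\sum_{j\ge1}\log\big(1+\lambda^2E_j(t)^2\big)\ge c\log^2\lambda,
\]
where $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
All norms and integrals in $t$ are taken over $[1/4,3/4]$. Let $\widehat f(k)$, $k\ge1$, be the coefficients of $f$ in the orthonormal system $2\cos(2\pi k(t-1/4))$. For $s\ge1$, set $D_s(f):=\sum_{1\le k\le s^2}k\widehat f(k)^2$. Since $\sum_kk^2\widehat f(k)^2\le\|f'\|^2$, we have
\[
D_s(f)\le\min\big(s^2\|f\|^2,\ \|f\|\,\|f'\|,\ \|f'\|^2\big).
\]
Write $E_j=f_1+f_2$, where $f_1$ is $E_j$ truncated at the levels $\pm1/s$. Let $O:=\{|E_j|>1/s\}$, so that $f_2'=e_j\one_O$ and $f_2=0$ outside $O$. If $O$ is not the whole interval, then $\sup|f_2|\le|O|^{1/2}$, hence $D_s(f_2)\le\|f_2\|\le|O|$. Otherwise $D_s(f_2)\le1=2|O|$. In both cases,
\[
D_s(E_j)\le2s^2\|f_1\|^2+4|O|\le6\int\min(1,s^2E_j(t)^2)\,dt.
\]
Integration by parts and the Parseval identity give $\sum_j\widehat E_j(k)^2=(2\pi k)^{-2}$. Summing over $j$, we obtain
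\[
\int\sum_j\min(1,s^2E_j(t)^2)\,dt\ge\frac1{24\pi^2}\sum_{1\le k\le s^2}\frac1k\ge c\log s.
\]
Finally, we integrate against $ds/s$ and use $\log(1+\lambda^2a^2)\ge\int_1^\lambda\min(1,s^2a^2)\,ds/s$.
\end{proof}

\begin{theorem}\label{hermite}
For all small $\eps>0$ we have
\[
\exp\big(c\log^2(1/\eps)\big)\le m_H(\eps)\le\exp\big(C\log^2(1/\eps)\big),
\]
and the upper bound is achieved by the Haar basis.
\end{theorem}

\begin{proof}
Let $p_t(x,y):=(2\pi t)^{-1/2}\big(e^{-(y-x)^2/(2t)}-e^{-(y+x)^2/(2t)}\big)$ be the transition density of Brownian motion killed at $0$, and let
\begin{equation}\label{v}
v_t(x):=\int_0^\infty p_{1-t}(x,y)\varphi(y)\,dy.
\end{equation}
By the Markov property,
\[
\E[Ge^{i\lambda X_t}]=\int_0^\infty e^{i\lambda x}p_t(x_0,x)v_t(x)\,dx.
\]
Uniformly in $t\in[1/4,3/4]$, the product $p_t(x_0,\cdot)v_t$ is a Schwartz function, and both factors vanish at $0$ with derivatives bounded below by $c$. Four integrations by parts show that $|\E[Ge^{i\lambda X_t}]|\ge c\lambda^{-3}$ for large $\lambda$, uniformly in such $t$.

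The atoms of a Poisson distribution with mean $a$ are at most $(1+a)^{-1/2}$. Indeed, the largest is $e^{-a}$ if $a<1$, and is at most $(2\pi\lfloor a\rfloor)^{-1/2}$ otherwise by Stirling's formula. As $B_t=\sum_jE_j(t)B(e_j)$, it follows from \eqref{coh} that, at the time $t$ given by Lemma~\ref{kashin},
\[
|\E[H_\alpha e^{i\lambda X_t}]|^2\le\prod_j\big(1+\lambda^2E_j(t)^2\big)^{-1/2}\le e^{-c\log^2\lambda}
\]
for every $\alpha$. If $f$ is the orthogonal projection of $G$ on the span of $m$ of the $H_\alpha$, then
\[
\|G-f\|\ge|\E[(G-f)e^{i\lambda X_t}]|\ge c\lambda^{-3}-\|G\|\sqrt m\,e^{-c\log^2\lambda}.
\]
Choosing $\log\lambda$ to be a large multiple of $\sqrt{\log(2m)}$ gives $\|G-f\|\ge\exp(-C\sqrt{\log(2m)})$, which is the lower bound.

For the upper bound, \eqref{coh} and Markov's inequality give $\|\Pi_{>q}e^{iB(w)}\|^2\le\|w\|^2/q$. The sum in Proposition~\ref{cosine} therefore satisfies $\|\Pi_{>q}G^\eps\|\le\eps$ for some $q\le\eps^{-C}$. Each of the $R$ terms of $\Pi_{\le q}G^\eps$ is a polynomial of degree at most $q$ in at most $C\log(1/\eps)$ Haar coordinates. Hence $m_H(2\eps)\le R(q+1)^{C\log(1/\eps)}$.
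\end{proof}

The theorem is specific to Hermite bases. A regression which is given $M$ as an explanatory variable is not subject to it.

\section{Application to the deep PPDE algorithm}\label{s6}
Consider Algorithm~4.1 of \citet{NP} for \eqref{ppde}. In their notation, $d=1$, $T=1$, $b=0$, $\sigma=1$, $F=0$ and $h=1/N$. At step $i$ the algorithm returns a network $\widehat{\mathcal V}_i$ of width $m_i$ with input $X_i^\pi=(X_0,X_h,\dots,X_{ih})$. With $(\mathcal F_t)$ the Brownian filtration, the exact solution and the solution of the probabilistic scheme are
\[
u(t,X)=\E[G\mid\mathcal F_t],\qquad u^h\big(ih,\overline X_i^\pi\big)=\E[G_N\mid\mathcal F_{ih}].
\]
The next result bounds from below the error which their Proposition~4.2 bounds from above.

\begin{corollary}
Let $N$ be even and $i=N/2$, and let $\rho$ be Borel of at most exponential growth. Set $a:=1/4$ if $l\ge2$ and $a:=3/16$ if $l=1$. For all values of the network parameters,
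\[
\big\|\widehat{\mathcal V}_i(X_i^\pi)-u(1/2,X)\big\|\ge cm_i^{-a},\qquad
\big\|\widehat{\mathcal V}_i(X_i^\pi)-u^h\big(1/2,\overline X_i^\pi\big)\big\|\ge cm_i^{-a}-Ch^{1/4}.
\]
\end{corollary}

\begin{proof}
With $v$ as in \eqref{v}, we have $u(1/2,X)=v_{1/2}(X_{1/2})\one_{\{\min_{t\le1/2}X_t>0\}}$. This has the same form as $G$ for the Brownian motion $(\sqrt2X_{t/2})_{t\in[0,1]}$ and the bounded Lipschitz function $x\mapsto v_{1/2}(x^+/\sqrt2)$. The first bound follows from Theorems~\ref{deep} and \ref{lower}, and the second from $\|G-G_N\|\le Ch^{1/4}$.
\end{proof}

By the same scaling, all the bounds of Sections~\ref{s3}--\ref{s5} hold for $u(t,X)$ at each fixed $t\in(0,1)$, with constants and a threshold on $\eps$ depending on $t$. They concern the price as a function of the path and do not bound the error at time $0$. For this linear equation, exact least squares with a free output bias preserves the mean, and so returns $\E[G_N]$ at time $0$ whatever the widths.

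\appendix
\section{Appendix}\label{app}
\begin{proof}[Proof of Lemma~\ref{basic}]
We use the gambler's ruin estimate for a standard Gaussian random walk $(S_j)$, see Section~5.1 of \citet{LL}:
\begin{equation}\label{ruin}
\P(y+S_j\ge0,\ 0\le j\le k)\le C(1+y)(1+k)^{-1/2},\qquad y\ge0,\quad k\ge0.
\end{equation}

i) By \eqref{ruin}, a Brownian motion started from $0$ at time $t<1$ is positive at all later grid times with probability at most $C\delta(1-t)^{-1/2}$. The first zero of $X$ has a bounded density, so the strong Markov property gives $\P(M\le0<\min_jX_{t_j})\le C\delta$. This proves the first bound.

Next, let $r:=1-1/q$, and let $G'$ be $G$ evaluated at $B':=rB+\sqrt{1-r^2}\,\widetilde B$, where $\widetilde B$ is an independent Brownian motion. Mehler's formula yields
\[
\|G-G'\|^2=2\sum_k(1-r^k)\|\Pi_kG\|^2\ge\|\Pi_{\ge q}G\|^2.
\]
As $B-B'$ is $\sqrt{2/q}$ times a Brownian motion and $M$ has a bounded density, with $\eta:=q^{-1/2}\log q$ we have
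\[
\|G-G'\|^2\le C/q+C\,\P(|M|\le\eta)+C\,\P\big(\sup|B-B'|>\eta\big)\le C\eta.
\]

ii) Let $\widetilde M:=\min_{1/4\le t\le1}X_t$. The density of the Brownian first passage time at level $x$, evaluated at time $s$, has integral $(2\pi s)^{-1/2}$ over $x>0$. The argument of i) thus gives
\[
\E[X_{t_J}-\widetilde M]=\int_0^\infty\P\big(\widetilde M\le X_{1/4}-x<X_{t_J}\big)\,dx\le C\delta\int_0^{3/4}\frac{ds}{\sqrt{s(3/4-s)}}\le C\delta.
\]
For $j\in\cJ$, applying \eqref{ruin} backward from $t_j$ and forward from $t_{j+1}$ gives
\[
\E\big[\big(1+(X_{t_{j+1}}-X_{t_j})/\delta\big)\one_{\{J=j\}}\big]\le C/n.
\]
Hence the $\cH$-measurable event
\[
A':=\{J\in\cJ,\ X_{t_J}-\widetilde M\le K\delta,\ X_{t_{J+1}}-X_{t_J}\le K\delta,\ |\xi_J|\le K\}
\]
satisfies $\P(\{J\in\cJ\}\setminus A')\le C/K$. For any Borel function $f$ which is bounded on $(0,\infty)$ and may also depend on $\cH$, we have
\begin{equation}\label{density}
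\E[Gf(\widetilde M)\mid\cH]=\int_0^\infty f(z)\psi(z)\,dz,
\end{equation}
where, with $p_t$ the killed transition density of Section~\ref{s5},
\[
\psi(z):=p_{1/4}\big(x_0,z+X_{1/4}-\widetilde M\big)\,\varphi\big(z+X_1-\widetilde M\big).
\]
The supremum, the Lipschitz constant and the total variation of $\psi$ on $[0,\infty)$ are bounded by deterministic constants.

As $n\to\infty$, $t_J$ converges almost surely to the unique minimizer of $X$ on $[1/4,1]$. Since the Wiener measure has full support, with positive probability this minimizer lies in $(1/2,3/4)$ and $\psi(0)>0$. Therefore $\liminf_n\E[\psi(0)\one_{\{J\in\cJ\}}]>0$, and we can fix $K$ such that $\E[\psi(0)\one_{A'}]\ge c$ for large $n$. On $A'$, the event $A$ says that $\widetilde M$ lies in an $\cH$-measurable subinterval of $(0,2K\delta]$ of length $K\delta$. By \eqref{density},
\[
\E[G\one_{A\cap A'}]\ge K\delta\big(\E[\psi(0)\one_{A'}]-CK\delta\big)\ge c\delta,
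\]
and $Y\le3K\delta$ on $A\cap A'$ by \eqref{Y}. Moreover, $X_{t_J}$ has a bounded density given $\cH$, so $\P(A,\,J=j)\le C\delta\,\P(J=j)\le C\delta/n$ for $j\in\cJ$.

iii) Analyticity and continuity hold because $Y>0$ whenever $G\ne0$. By \eqref{density},
\[
\Gamma(\zeta)=\E\Big[\one_{\{J\in\cJ\}}e^{i\zeta(Y-\widetilde M)}\int_0^\infty e^{i\zeta z}\psi(z)\,dz\Big].
\]
Since $Y\ge\widetilde M$, an integration by parts bounds $|\zeta\Gamma(\zeta)|$ by $\E[\psi(0)+\int_0^\infty|\psi'(z)|\,dz]$.
\end{proof}

\end{document}
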